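# Random Forests with Missing Entries in Irrelevant Variables: A Sharp Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random forest of Gómez-Méndez and Joly maximizes the CART criterion jointly over cuts and assignations of missing values. We ask how many irrelevant variables with missing entries it tolerates when the relevant variables are fully observed. Suppose that leaves have size $n^{\kappa}$ and that each irrelevant entry is missing independently with probability $\rho$. For forests that examine every direction at each cut, the critical dimension is
$$p=\frac{(1-\kappa)\log n}{\log(1/(1-\rho))}.$$
Below it, the forest converges at a polynomial rate for every sparse additive Lipschitz model. Above it, the forest is inconsistent on this class. It ignores some smooth signals entirely, whatever their amplitude, and it cannot resolve any Lipschitz signal at polynomially small scales. Forests that keep the missing values together at each cut have no such transition.

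## 1 Introduction, Motivation and Goals

Random forests are often applied to wide tables in which most columns are useless. With complete data there is a good justification for this. Scornet, Biau and Vert (2015) proved consistency for additive models in fixed dimension, and Klusowski and Tian (2024) allowed sub-exponentially many variables under sparsity.

Wide tables also tend to be incomplete. Gómez-Méndez and Joly (2020; see also Gómez Méndez, 2021) proposed a tree that chooses, at each cut, a child for every observation whose cut variable is missing. They state a consistency theorem in fixed dimension for entries missing completely at random (MCAR). Their simulations compare the method with Missing Incorporated in Attributes (MIA), which sends all these observations to the same child (Twala, Jones and Hand, 2008; Josse et al., 2024).

We ask **what the useless columns cost when they are the ones with missing entries**. No information about the regression function is lost in this situation. Nevertheless, the assignation forest breaks down at the dimension where the complete rows no longer suffice to fill one leaf.

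The closest phenomenon that we know is the selection bias of classification trees toward variables with many missing values (Kim and Loh, 2001; Strobl, Boulesteix and Augustin, 2007). That bias comes from sampling fluctuations of the criterion. The effect studied here does not shrink as the sample grows. We know of no previous analysis of the assignation forest in growing dimension.

Section 2 recalls the algorithm and Section 3 states the results. Section 4 outlines the argument and states the lemmas, from which Sections 5–7 derive the results. The lemmas are proved after the conclusions.

## 2 Decision Trees with Missing Values

The sample consists of i.i.d. rows $(\mathbf X_i,\mathbf M_i,Y_i)$, $1\le i\le n$, where $\mathbf X_i\in[0,1]^p$ and $\mathbf M_i^{(h)}=1$ when $\mathbf X_i^{(h)}$ is missing. Each tree uses $a_n$ rows drawn without replacement.

A cell $A$ is a box together with the $N=N(A)$ rows sent to it. Their mean response is $\bar Y_A$. A cut $d=(h,z)$ is placed in the interior of the $h$-th side, avoiding the observed values. Rows observed in direction $h$ follow the cut, and an assignation $w$ sends each remaining row to either child. As in Gómez-Méndez and Joly (2020), a child may receive no observed row. The pair $(d,w)$ is *admissible* if both children receive at least $q=q_n$ rows.

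Within $A$, write
$$y_i=Y_i-\bar Y_A,\qquad S(T)=\sum_{i\in T}y_i,\qquad V=V(A)=\sum_{i\in A}|y_i|.$$
If the children have sizes $N_1,N_2$ and means $\bar Y_1,\bar Y_2$, and $T$ is either child, the CART criterion $L_n$ satisfies
$$N\,L_n(A,d,w)=\frac{N_1N_2}{N}(\bar Y_1-\bar Y_2)^2=S(T)^2\Big(\frac1{N_1}+\frac1{N_2}\Big).\tag{1}$$
We call (1) the *gain*. A cell is final if $N\le\texttt{nodesize}$. Otherwise the tree takes an admissible pair of maximal gain $G=G(A)$, with arbitrary tie-breaking.

At a complete query point, a tree predicts the mean of the final cell containing it. The forest $m_{M,n}$ averages $M$ trees, where $M$ may depend on $n$. Its risk is
$$R_n=\mathbb E\,[m_{M,n}(\mathbf X)-m(\mathbf X)]^2 .$$

## 3 Hypotheses and Theorems

**Hypothesis 1.** We have $Y=m(\mathbf X)+\varepsilon$, where $\mathbf X$ is uniform on $[0,1]^p$ and $m$ is a fixed Lipschitz function of the first $s$ variables, called *relevant*. The noise is independent of $\mathbf X$, centered, and of one of two types.

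- It is Gaussian with positive variance. We then put $\ell_n=\sqrt{\log n}$.
- It has an exponential moment and a positive density with Lipschitz logarithm, like the logistic and Laplace laws. We then put $\ell_n=1$.

**Hypothesis 2.** The indicators $\mathbf M^{(h)}$ are independent of each other and of $(\mathbf X,\varepsilon)$. Their means are $\rho_h=\rho\in(0,1)$ for $h>s$ and $\rho_h=\rho_0$ for $h\le s$. Except in Theorem 2, we take $\rho_0=0$.

**Hypothesis 3.** We have $p=n^{o(1)}$, $p/\log n\to\gamma\in[0,\infty]$, $\texttt{mtry}=p$ and $\liminf a_n/n>0$. For some $\kappa\in(0,1)$, both $q_n$ and $\texttt{nodesize}\ge3q_n$ are of the form $n^{\kappa+o(1)}$.

All three hypotheses are assumed throughout, and inequalities are understood for $n$ large. Define
$$\gamma_c=\frac{1-\kappa}{\log(1/(1-\rho))}.$$

**Theorem 1.** *If $\gamma<\gamma_c$ and $m$ is additive, then $R_n\le n^{-c}$ for some $c>0$.*

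**Theorem 2.** *Let $\gamma>\gamma_c$. There is $\tau_0>0$, depending only on $(\rho,\gamma,\kappa)$, with the following property. Suppose that $m$ has period $1/F$ in each relevant variable, where $F$ is an integer and $1/F+\rho_0\le\tau_0$. Then there are $c>0$ and a data-dependent function $g_n$ of the irrelevant variables alone such that*
$$\mathbb E\,[m_{M,n}(\mathbf X)-g_n(\mathbf X)]^2\le n^{-c}.$$
*In particular, $\liminf R_n\ge\operatorname{Var}m(\mathbf X)$.*

For example, the forest does no better than a constant on $m(\mathbf x)=b\sin(2\pi F\mathbf x^{(1)})$. The frequency is fixed, and the signal-to-noise ratio can be arbitrarily large. Hence $\gamma_c$ is the exact threshold for consistency over additive Lipschitz models.

Signals that do not oscillate are affected as well.

**Theorem 3.** *Let $\gamma>\gamma_c$. There is $c>0$ such that each tree is within $n^{-c}$, in mean square, of a step function on a partition into boxes whose relevant sides all have length at least $c/\ell_n$. Consequently, for some $c'>0$:*

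1. *If $m$ is not constant and $M$ is bounded, then $R_n\ge c'\ell_n^{-2}$.*
2. *Suppose that, for some $b>0$, $|m(\mathbf x)-m(\mathbf x')|\ge b|\mathbf x^{(1)}-\mathbf x'^{(1)}|$ whenever $\mathbf x,\mathbf x'$ differ only in the first coordinate. Then $R_n\ge c'\ell_n^{-3}$ for every $M$.*

With logistic or Laplace noise, the forest is therefore inconsistent even for a nonconstant linear function of fully observed variables. With Gaussian noise, its risk for such a function is at least of order $(\log n)^{-3/2}$.

The failure is caused by the optimization over assignations.

**Proposition 1.** *Allow only the assignations that send all missing values to one child (MIA). If $m$ is additive, then $R_n\le n^{-c}$ for some $c>0$, whatever the value of $\gamma$.*

## 4 Sketch of the Proof

A cut in an irrelevant direction can sort the rows missing that variable by their responses. Its gain is then large compared with the dispersion of those responses. A relevant cut across a short side cannot compete with it.

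Below the threshold, we show that the irrelevant cuts fall very near the boundary until $m$ has been resolved. They move incomplete rows into slabs of negligible total volume, and the complete rows drive the estimate. Above the threshold there are too few complete rows to take over. Sorting then dominates until the cells are final or their responses are nearly constant.

### Conventions

By convexity, upper bounds in mean square need only be proved for one tree. We write $n$ for $a_n$, which preserves the hypotheses. Events of probability at most $n^{-c}$ can be ignored by the Cauchy–Schwarz inequality, since predictions are bounded by $\max_i|Y_i|$.

Positive constants $c,C$ may change from line to line. We write $a\lesssim b$ if $a\le n^{o(1)}b$, where the factor is deterministic and the same for all cells. The *normalized gain* of a non-final cell is
$$\Gamma(A)=\sqrt{GN}/V .$$
When a side of length $u$ is cut, we denote by $v\le1/2$ the relative length of its shorter part.

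### Description of the cells

A *slice* in direction $h$ is a pair of possibly empty intervals $(U,J)$. Row $i$ *passes* it if either $\mathbf M_i^{(h)}=0$ and $\mathbf X_i^{(h)}\in U$, or $\mathbf M_i^{(h)}=1$ and $Y_i\in J$.

An optimal assignation thresholds the responses, because otherwise exchanging two rows would increase (1). This observation is due to Gómez-Méndez and Joly (2020). It follows that the rows of a cell are exactly those passing one slice in each direction.

Fix $h$, and let $f_i$ be the conditional density of $\mathbf X_i^{(h)}$ given $Y_i$ and the other coordinates. For $h>s$ we have $f_i=1$. Put
$$Q_i(U,J)=(1-\rho_h)\int_Uf_i+\rho_h\mathbb 1_{Y_i\in J}.$$
Suppose that $A$ has slice $(U,J)$ in direction $h$, and let $U'\subset U$ and $J'\subset J$ be intervals. To the set $T$ of rows of $A$ that pass $(U',J')$ we attach the weights
$$P_i=Q_i(U',J')/Q_i(U,J),\qquad i\in A.$$
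Both children of a cut in direction $h$ are sets of this form.

**Lemma 1.** *With probability at least $1-1/n$, we have $\max_i|Y_i|\le\log^2n$, every $\log f_i$ is $K$-Lipschitz with $K=C\ell_n$, and the following statements hold.*

*(i) For all $A,h,T$ as above with $|U|\ge1/n$,*
$$\Big||T|-\sum_{i\in A}P_i\Big|\lesssim\Big(\sum_{i\in A}P_i\Big)^{1/2}+1,\qquad \Big|S(T)-\sum_{i\in A}P_iy_i\Big|\lesssim\sqrt V+1 .$$

*(ii) Let $D$ be the event of passing $p$ given slices, one per direction, each with $J\in\{\emptyset,\mathbb R\}$. For all such $D$, all $|t|\le\log^2n$ and $Z\in\{1,Y-t,|Y-t|\}$,*
$$\Big|\sum_{i\in D}Z_i-n\mathbb E[Z\mathbb 1_D]\Big|\lesssim\sqrt{n\mathbb P(D)}+1 .$$

We work on this event. Note that $e^K=n^{o(1)}$ and $V\lesssim N$. By (i),
$$|T|=(1+o(1))\sum_{i\in A}P_i\quad\text{whenever } |T|\ge q \text{ or } \sum_{i\in A}P_i\ge q.\tag{2}$$
Call a side *regular* if $|U|\ge1/2$, or if $\rho_h=0$ and $|U|\ge1/n$. When a regular side is cut, both children have weights $P_i\gtrsim v$. Therefore
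$$\min(N_1,N_2)\gtrsim vN.\tag{3}$$

### The main lemmas

In Lemmas 3–5, $\alpha>0$ is any fixed number.

**Lemma 2.** *Let $A$ be non-final, let $t_i\in[0,1]$ for $i\in A$, and let $k\ge\max(q,\sum t_i)$. For every direction $h$,*
$$\sum_{i\in A}t_i|y_i|\,\mathbf M_i^{(h)}\le18\sqrt{Gk}.$$

**Lemma 3.** *Along any branch, consider cuts of regular sides with $v\le n^{-\alpha}$, made in cells with $V\ge1$ and $\Gamma\ge\theta$. The sum of their values $v$ is $\lesssim n^{-\alpha/2}/\theta$.*

**Lemma 4.** *Suppose that $V\ge qn^{3\alpha}$ and $\Gamma\ge n^{-\alpha/4}$. If the tree cuts an irrelevant side of length at least $1/2$, then $v\le n^{-\alpha}$.*

**Lemma 5.** *Let $\rho_0=0$ and $V\ge n^{2\alpha}$. If the tree cuts a relevant side of length $u\ge1/n$ with $v>n^{-\alpha}$, then*
$$\Gamma\le2Ku\,e^{2Ku}\sqrt v+n^{-\alpha/2+o(1)}.$$

**Lemma 6.** *Let $\gamma>\gamma_c$. There are $\alpha\in(0,\kappa/4)$ and $\theta\in(0,1)$, depending only on $(\rho,\gamma,\kappa)$, such that the following holds outside a further event of probability at most $n^{-\alpha}$. Every non-final cell with $V\ge qn^{-\alpha}$ has $\Gamma\ge\theta$. If such a cell is cut on a regular side with $v>n^{-\alpha}$, the weights of each child satisfy $\max_iP_i\ge\theta^2$.*

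**Lemma 7.** *Let $m$ be additive, $A$ a box, $t\in\mathbb R$ and $0<\xi\le1$. Suppose that*
$$\Big|\int_{A\cap\{\mathbf x^{(j)}\le z\}}(m-t)\Big|\le\xi\operatorname{vol}(A)\qquad\text{for all }j\le s\text{ and all }z.$$
*Then $\sup_A|m-t|\le C\sqrt\xi$.*

### Exploring a tree

Each proof of a theorem specifies a stopping rule and declares certain cuts *thin*. We explore the tree from the root. At a thin cut we discard the child with the shorter side and continue in the other. At any other cut we continue in both children. The stopped and discarded cells partition the cube, and
$$\text{discarded volume}=\int\sum_{\substack{A\ni\mathbf x\text{ explored,}\\ \text{with a thin cut}}}v(A)\,d\mathbf x\ \le\ \max_{\text{explored branches}}\ \sum_{\text{thin cuts}}v.\tag{4}$$

## 5 Proof of Theorem 1

The expected number of complete rows is
$$n_c=n(1-\rho)^{p-s}=qn^{\eta+o(1)},\qquad \eta=(\gamma_c-\gamma)\log\frac1{1-\rho}>0.$$
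Put $\nu(A)=n_c\operatorname{vol}(A)$, $\alpha=\eta/(s+5)$ and $\theta=n^{-\alpha/4}$. Stop at any cell that is final or has $\Gamma<\theta$. Call a cut thin if $v\le n^{-\alpha}$.

**Step 1. The explored cells stay large.** We claim that every explored cell has relevant sides of length at least $n^{-\alpha}$, and that the product of its irrelevant side lengths is at least $1/2$.

A cell with these properties has $\nu(A)\ge qn^{4\alpha}$, and it contains all the complete rows in its box. Since $\inf_t\mathbb E|\varepsilon-t|>0$, Lemma 1(ii) gives
$$N\ge qn^{3\alpha},\qquad V\ge qn^{3\alpha}.\tag{5}$$
In particular, such a cell is not final.

The claim holds at the root. Suppose it holds for all the ancestors of an explored cell. By Lemma 4, their irrelevant cuts are thin. By Lemma 5, each of their non-thin relevant cuts has $u\sqrt v\gtrsim n^{-\alpha/4}$, so it leaves two sides of length at least $uv\ge u^2v\gtrsim n^{-\alpha/2}$. By Lemma 3, their thin cuts satisfy $\sum v\lesssim n^{-\alpha/4}$, so $\prod(1-v)\ge1/2$. This proves the claim.

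It follows that every stopped cell has $\Gamma<\theta$. By (4), the discarded volume is $\lesssim\theta$.

**Step 2. On a stopped cell, $m$ is close to $\bar Y_A$.** Let $I(A)$ be the sum of $|y_i|$ over the incomplete rows of $A$. Apply Lemma 2 with $t_i=1$ and $k=N$, and sum over $h$. This gives $I(A)\le18p\theta V$.

The complete rows contribute $\lesssim\nu(A)$ to $V$. Since $p\theta\to0$, we obtain
$$V\lesssim\nu(A),\qquad I(A)\lesssim\theta\,\nu(A).\tag{6}$$

For $j\le s$, let $T$ be the set of rows of $A$ with $\mathbf X_i^{(j)}\le z$. If this split is admissible, then $|S(T)|\le\sqrt{GN}\le\theta V$. Otherwise one part has fewer than $q$ rows, and $|S(T)|\lesssim q$. In both cases $|S(T)|\lesssim\theta\nu(A)$.

Remove the incomplete rows using (6), and apply Lemma 1(ii) to the complete ones. We get
$$\Big|\int_{A\cap\{\mathbf x^{(j)}\le z\}}(m-\bar Y_A)\Big|\lesssim\big(\theta+\nu(A)^{-1/2}\big)\operatorname{vol}(A)\lesssim\theta\operatorname{vol}(A).$$
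Lemma 7 now gives $\sup_A|m-\bar Y_A|\lesssim\sqrt\theta$.

**Step 3. Later cuts do little harm.** Let $E$ be a final cell below a stopped cell $A$. Let $I_E$ be the sum of $|Y_i-\bar Y_A|$ over the incomplete rows of $E$.

We have $\nu(E)\le2N(E)$. This is clear if $\nu(E)\le2q$, and it follows from Lemma 1(ii) otherwise. The same lemma and Step 2 give
$$|\bar Y_E-\bar Y_A|\lesssim\sqrt\theta+q^{-1/2}+I_E/N(E).$$
By (6),
$$\sum_{E\subset A}\operatorname{vol}(E)\frac{I_E}{N(E)}\le\frac{2I(A)}{n_c}\lesssim\theta\operatorname{vol}(A).$$

Sum over the stopped cells and add the discarded volume. The $L^1$ error of the tree is $\lesssim\sqrt\theta+q^{-1/2}$. Its pointwise error is $\lesssim1$, so the integrated squared error obeys the same bound. ∎

## 6 Proofs of Theorems 2 and 3

Take $\alpha$ and $\theta$ from Lemma 6. Stop at any cell that is final or has $V<qn^{-\alpha}$. Call a cut thin if it is in a *relevant* direction and $v\le n^{-\alpha}$. Every explored cell that is not stopped has $\Gamma\ge\theta$ and $V\ge n^{2\alpha}$.

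If a stopped cell $A$ is not final, every final cell $E$ below it satisfies
$$|\bar Y_E-\bar Y_A|\le V(A)/q\le n^{-\alpha}.$$

Define a function $g$ by sending $\mathbf x$ down the tree, except that at a thin cut it always goes to the retained child. When it reaches a stopped cell $A$, put $g(\mathbf x)=\bar Y_A$. The points reaching $A$ form a box that contains $A$. On the exceptional events, put $g=0$.

In both proofs we show that the relevant sides of all explored cells are regular. Lemma 3 and (4) then imply that the integrated squared distance between the tree and $g$ is $\lesssim n^{-\alpha/2}$. We let $g_n$ be the average of the functions $g$ over the trees.

### Proof of Theorem 2

We claim that all relevant cuts met before stopping are thin. Consider a first exception on some branch. By Lemma 3, the side being cut has length at least $1/2$.

Put $\tau=1/F+\rho_0$ and $\tau_0=\theta^2/32$. Each $f_i$ has period $1/F$, so $|\int_{U'}f_i-|U'||\le1/F$ for every interval $U'$. Hence $|Q_i(U',J')-|U'||\le\tau$ for every slice. The weights of a child therefore differ from the relative length of its side by at most $8\tau\le\theta^2/4$.

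Lemma 6, applied to the child $T$ with the shorter side, gives $v\ge3\theta^2/4$. All weights of both children are then at least $\theta^2/2$. By (2), $\min(N_1,N_2)\ge\theta^2N/4$.

Since $\sum_{i\in A}y_i=0$, Lemma 1(i) gives
$$|S(T)|\le\Big|\sum_{i\in A}(P_i-v)y_i\Big|+o(V)\le(8\tau+o(1))V.$$
By (1), $\Gamma\le23\tau/\theta+o(1)<\theta$, a contradiction.

Thus all relevant sides stay at least $1/2$, and $g$ does not depend on the relevant variables. Since $g_n(\mathbf X)$ is independent of $m(\mathbf X)$, we have $\mathbb E[g_n(\mathbf X)-m(\mathbf X)]^2\ge\operatorname{Var}m(\mathbf X)$. ∎

### Proof of Theorem 3

Consider a non-thin cut of a relevant side $U$ of length $u\ge1/n$, met before stopping. Lemma 5 and $\Gamma\ge\theta$ imply $Ku\ge c$.

Since $\log f_i$ is $K$-Lipschitz, we have $f_i\ge e^{-1}\sup_Uf_i$ on a subinterval of $U$ of length $\min(u/2,1/K)\ge c/K$. Apply Lemma 6 to the child with the shorter side:
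$$\theta^2\le\max_iP_i\le uv\,\max_i\frac{\sup_Uf_i}{\int_Uf_i}\le CKuv .$$
Both new sides therefore have length at least $c/K$. By Lemma 3, the thin cuts on a branch lose at most a further factor $2$. By induction, all relevant sides of explored cells have length at least $u_n=c/\ell_n$. This proves the first assertion.

It remains to prove the two lower bounds with $g_n$ in place of the forest.

1. Since $m$ is not constant, there are a relevant axis and a set of positive measure of lines parallel to it on which $m$ has oscillation at least some $\omega>0$. On each line, $g_n$ takes at most $r=M/u_n$ values. Let $\psi$ be the squared distance to this set of values, and let $\Lambda$ be the Lipschitz constant of $m$. Along the line,
$$\int(m-g_n)^2\ge\frac1\Lambda\int\psi(m)|m'|\ge\frac1\Lambda\int_{\min m}^{\max m}\psi\ge\frac{\omega^3}{12\Lambda r^2}.$$

2. On every line parallel to the first axis, each $g$ is constant on $[0,u_n)$. So is $g_n$, whatever $M$. The squared error over that interval is at least $b^2u_n^3/12$. ∎

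### Relevance of the hypotheses

**Random choice of directions.** Theorems 2 and 3 also hold for any $\texttt{mtry}$ with $\texttt{mtry}/\log n\to\infty$. Draw in advance the at most $n$ sets of candidate directions. By Hoeffding's inequality, with probability at least $1-1/n$, every row has at least $\rho\,\texttt{mtry}/2$ missing entries in every set. It then suffices to sum over the candidate directions in the proof of Lemma 6.

**Dependent indicators.** The proof of Theorem 2 uses Lemma 1(i) only in relevant directions. It uses the law of the irrelevant indicators only to count the rows with few missing entries. It therefore applies with $s=1$ and $p=3$ when a fair coin decides which one of $\mathbf X^{(2)},\mathbf X^{(3)}$ is missing.

Take Gaussian noise, a small $\rho_0>0$, and $m(\mathbf x)=\sin(2\pi F\mathbf x^{(1)})$ with $F$ large. This model satisfies Hypotheses 1 and 2 of Gómez-Méndez and Joly (2020) as they are written. Yet the forest with $q_n=\lceil\sqrt n\rceil$ and $\texttt{nodesize}=3q_n$ is not consistent in probability. Their theorem thus needs a condition on the joint law of the indicators.

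## 7 Proof of Proposition 1

Every MIA cell is an event $D$ of the type in Lemma 1(ii). Let $\bar m_D=\mathbb E[m(\mathbf X)\mid D]$, which is the average of $m$ over the relevant sides. If $N(D)\ge q$, that lemma gives
$$N(D)=(1+o(1))\,n\mathbb P(D),\qquad|\bar Y_D-\bar m_D|\lesssim N(D)^{-1/2}.\tag{7}$$

Let $\zeta=n^{-(1-\kappa)/(5s+6)}$. Follow a branch until the oscillation of $m$ on the cell is less than $\zeta$. We show by induction that only relevant directions are cut up to that time, and that all sides remain at least $\zeta^5$.

A cell $A$ with these two properties has $N\ge q\zeta^{-5}$, so it is not final. If the oscillation on $A$ is at least $\zeta$, Lemma 7 provides $(j,z)$ with
$$\Big|\int_{A\cap\{\mathbf x^{(j)}\le z\}}(m-\bar m_A)\Big|\ge c\zeta^2\operatorname{vol}(A).$$
Both parts have volume at least $c\zeta^2\operatorname{vol}(A)$, so this cut is admissible. By (1) and (7), $G\ge c\zeta^4N$.

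Now consider the optimal split, with $N_1\le N_2$. Again by (1) and (7),
$$G\le2N_1(\bar m_1-\bar m_2)^2+n^{o(1)}.$$
An irrelevant cut has $\bar m_1=\bar m_2$ and is therefore excluded. A relevant cut has $|\bar m_1-\bar m_2|\le Cu$ and $N_1\le2vN$. Hence $uv\ge u^2v\ge c\zeta^4\ge\zeta^5$, which completes the induction.

So the oscillation of $m$ is less than $\zeta$ on every final cell. By (7), the error is $\lesssim\zeta+q^{-1/2}$ everywhere. ∎

## 8 Conclusions

- The assignation forest tolerates $\gamma_c\log n$ irrelevant incomplete variables, and the constant is sharp.
- Beyond this dimension, adding trees does not restore consistency. Restricting the assignations to those of MIA does.
- We have not treated $\gamma=\gamma_c$, nor Theorem 1 with $\rho_0>0$ or $\texttt{mtry}<p$. For a linear signal with Gaussian noise, we have proved a logarithmic lower bound but have not decided consistency.

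## Details: Proofs of the Lemmas

### Proof of Lemma 1

Uniform concentration over cells is a standard tool for trees (Wager and Walther, 2015). Our cells depend on the responses through their slices, so we condition on the responses.

Outside an event of probability $O(n^{-2})$, we have $\max_i|Y_i|\le C\log n$, and $\max_i|Y_i|\le C\sqrt{\log n}$ in the Gaussian case. As a function of the $h$-th coordinate, $f_i$ is proportional to the noise density evaluated at $Y_i-m(\mathbf X_i)$. This gives the Lipschitz bound. We may also assume that no two values in the same column are within $n^{-6}$ of each other.

(i) Fix $h$. Condition on the responses and on the values and indicators of all other columns. The slices in the other directions select one of at most $(n+1)^{4p}$ sets of rows. The pair $J,J'$ matters through at most $(n+1)^4$ choices.

Fix these choices. Fix also intervals $U'\subset U$ and a center $|t|\le\log^2n$ on a grid of mesh $n^{-6}$. Condition further on which rows pass $(U,J)$. For these rows, the events of passing $(U',J')$ are independent, with probabilities $P_i$.

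Apply Bernstein's inequality to the count. Apply Hoeffding's inequality to the sum with coefficients $Y_i-t$, using
$$\sum(Y_i-t)^2\le2\log^2n\sum|Y_i-t|.$$
The union bound over $n^{O(p)}$ choices costs a factor $O(p\log n)=n^{o(1)}$.

Finally, round arbitrary $U,U'$ and $t=\bar Y_A$ to the grid. This changes $A$ and $T$ by at most four rows. Since $Q_i(U,J)\gtrsim1/n$, it changes each remaining weight by at most $n^{-4}$. The total effect on the sums is $\lesssim1$.

(ii) For $k\ge2$ we have $\mathbb E|Z\mathbb 1_D|^k\le k!\,(C\log^2n)^k\,\mathbb P(D)$. Apply Bernstein's inequality and a union bound over the same grid. Rounding moves at most $2p$ rows and changes $\mathbb P(D)$ by at most $2pn^{-6}$. ∎

### Proof of Lemma 2

Let $T$ be a set of at most $\lceil k\rceil$ rows of $A$ that are missing in direction $h$. Suppose first that $|T|\le N-2q$.

Form a set $T_0$ of $q$ rows by taking the observed rows in increasing order of $\mathbf X^{(h)}$. If these run out, complete it with missing rows outside $T$. Both $T_0$ and $T_0\cup T$ are admissible left children. By (1),
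$$|S(T)|\le|S(T_0)|+|S(T_0\cup T)|\le\sqrt{Gq}+\sqrt{G(q+|T|)}\le3\sqrt{Gk}.$$

Since $N\ge3q$, a general $T$ splits into three sets of size at most $N-2q$. Treating positive and negative $y_i$ separately gives $\sum_{i\in T}|y_i|\le18\sqrt{Gk}$.

The polytope $\{t\in[0,1]^N:\sum t_i\le\lceil k\rceil\}$ has vertices in $\{0,1\}^N$, so the weighted bound follows. ∎

### Proof of Lemma 3

Let $W(A)=\min_t\sum_{i\in A}|Y_i-t|$, attained at $t_A$. Then $|t_A-\bar Y_A|\le W/N$ and $W\le V\le2W$.

Let $A'$ be the child on the branch and $T$ the other child. We have
$$|S(T)|\le\sum_{i\in T}|Y_i-t_A|+\frac{|T|}NW(A)\le W(A)-W(A')+\frac{|T|}NW(A).$$
Therefore
$$\frac{|S(T)|}{V(A)}\le\Big(1-\frac{W(A')}{W(A)}\Big)+\Big(1-\frac{N(A')}{N(A)}\Big).$$

Both $W$ and $N$ are nonincreasing along the branch, and $1/2\le W\le n\log^2n$ at the cells considered. Bound the term of the last cut by $2$, and use $1-x\le\log(1/x)$ for the others. This gives $\sum|S(T)|/V=O(\log n)$, however many cuts there are.

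By (1) and (3), $S(T)^2\ge G\min(N_1,N_2)/2\gtrsim\theta^2V^2v$. Hence
$$v\le n^{-\alpha/2}\sqrt v\lesssim\frac{n^{-\alpha/2}}{\theta}\,\frac{|S(T)|}V .$$
Summing proves the lemma. ∎

### Proof of Lemma 4

Suppose that $v>n^{-\alpha}$. Number the two parts of the side so that part 1 is the longer one. Let $T_j$ be the set of observed rows in the half of part $j$ adjacent to the cut, and let $\mu_j$ be their mean response.

Let $P_i^0\in[(1-\rho)/2,1]$ be the weights of the slice $(U,\emptyset)$. Since $f_i=1$, the observed rows in a subinterval of relative length $v'$ have weights $v'P_i^0$. Also $N\gtrsim V\ge qn^{3\alpha}$. By (2), each of the four halves contains at least $cn^{-\alpha}N\ge q$ observed rows, and $|T_1|\ge cN$.

Put $\mu=\sum P_i^0y_i/\sum P_i^0$, so that $|\mu|\le CV/N$. Lemma 1(i) gives
$$\big|S(T_j)-|T_j|\mu\big|\lesssim\sqrt V+V/\sqrt N\lesssim\sqrt V .$$
Hence $\Delta:=|\mu_1-\mu_2|\lesssim n^\alpha\sqrt V/N$.

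Shifting the cut transfers $T_1$ to child 2, and the new pair is admissible. By the block form of Hartigan's (1975) transfer formula, the gain changes by
$$\frac{|T_1|N_1}{N_1-|T_1|}(\mu_1-\bar Y_1)^2-\frac{|T_1|N_2}{N_2+|T_1|}(\mu_1-\bar Y_2)^2 .$$
Optimality makes this nonpositive. The same reasoning applies to $T_2$, so
$$|\mu_1-\bar Y_1|\le(1-c)|\mu_1-\bar Y_2|,\qquad|\mu_2-\bar Y_2|\le|\mu_2-\bar Y_1|.$$
It follows that
$$|\mu_1-\bar Y_2|\le|\mu_2-\bar Y_1|+\Delta\le(1-c)|\mu_1-\bar Y_2|+2\Delta .$$
Thus $|\bar Y_1-\bar Y_2|\le2|\mu_1-\bar Y_2|\le C\Delta$. By (1),
$$\Gamma\le CN\Delta/V\lesssim n^\alpha/\sqrt V\le n^{-\alpha/2}.$$
This contradicts $\Gamma\ge n^{-\alpha/4}$. ∎

### Proof of Lemma 5

The child $T$ with the shorter side has weights in $[ve^{-Ku},ve^{Ku}]$. The weights of the other child are at least $ve^{-Ku}$. By (2), $\min(N_1,N_2)\ge ve^{-Ku}N/2$.

Since $\sum y_i=0$ and $\sqrt V\le n^{-\alpha}V$, Lemma 1(i) gives
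$$|S(T)|\le v(e^{Ku}-1)V+n^{-\alpha+o(1)}V .$$
Insert both bounds into $G\le2S(T)^2/\min(N_1,N_2)$, and use $e^x-1\le xe^x$ and $v>n^{-\alpha}$. ∎

### Proof of Lemma 6

Call a row *nearly complete* if it has fewer than $\delta p$ missing entries. For every $t>0$, this has probability at most
$$e^{t\delta p}(1-\rho+\rho e^{-t})^{p-s}.$$
Since $\gamma>\gamma_c$, we can take $t$ large, and then $\delta\in(0,1)$ and $\alpha\in(0,\kappa/4)$ small, so that this is $O(n^{\kappa-1-4\alpha})$. By Markov's inequality, outside an event of probability at most $n^{-\alpha}$ there are at most $qn^{-2\alpha}$ nearly complete rows.

In a cell with $V\ge qn^{-\alpha}$, these rows contribute $\lesssim n^{-\alpha}V$ to $V$. When Lemma 2 is summed over $h$, every other row is counted at least $\delta p$ times. Hence
$$\sum_{i\in A}t_i|y_i|\le\frac{18}\delta\sqrt{Gk}+n^{-\alpha+o(1)}V.\tag{8}$$
Taking $t_i=1$ and $k=N$ gives $\Gamma\ge\theta:=\delta/40$.

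Now let $T$ be a child as in the statement, and put $\beta=\max_iP_i$. If $|T|>N/2$, then (2) gives $\beta\ge1/3\ge\theta^2$.

Otherwise apply (8) with $t_i=P_i/\beta$ and $k=2|T|/\beta$, which is allowed by (2). Together with (1), Lemma 1(i) and $V\ge n^{2\alpha}$, this gives
$$\sqrt{G|T|/2}\le|S(T)|\le\frac{18}\delta\sqrt{2\beta G|T|}+n^{-\alpha+o(1)}V .$$
By (3), $\sqrt{G|T|}=\Gamma V\sqrt{|T|/N}\gtrsim n^{-\alpha/2}V$, so the last term is negligible. We conclude that $\sqrt\beta\ge\delta/36-o(1)\ge\theta$. ∎

### Proof of Lemma 7

This is a quantitative form of an observation of Scornet, Biau and Vert (2015).

Taking $z=1$ shows that the average of $m$ on $A$ is within $\xi$ of $t$. Let $\tilde m_j$ be the $j$-th additive component, centered on the $j$-th side, and let $u$ be the length of that side. By the hypothesis, the integral of $\tilde m_j$ over any subinterval is at most $4\xi u$ in absolute value.

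Every point of the side lies in a subinterval of length $\sqrt\xi\,u$. If $\Lambda$ is the Lipschitz constant of $m$, it follows that $|\tilde m_j|\le(4+\Lambda)\sqrt\xi$ on the side. Summing over $j\le s$ finishes the proof. ∎
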